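# A short error analysis of MGS-GMRES and five-precision iterative refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amestoy, Buttari, Higham, L'Excellent, Mary, and Vieublé gave convergence conditions for GMRES-based iterative refinement in five precisions (GMRES-IR5). Their proof adapts the long backward error analysis of MGS-GMRES by Paige, Rozložník, and Strakoš. We give a short proof that uses only textbook rounding error bounds. Its main step is to evaluate the triangular part of the Gram matrix of the Arnoldi basis on two orthogonal subspaces: the range of the Hessenberg matrix and the line spanned by the least squares residual. This shows that, for a numerically nonsingular matrix, MGS-GMRES with inexact products reaches a backward stable iterate at some step $k\le n$. The dimensional factor is $k^{1/2}n$ instead of $kn$. The product error carries a constant that can be taken arbitrarily close to $1$, and an example shows that it cannot equal $1$ in both hypothesis and conclusion in the standard model. We then recover the convergence conditions and limiting errors of GMRES-IR5. As in the original analysis, we need ordered precisions $u_r\le u\le u_g$, inner iterations run to the backward stable step, and computed LU factors that have modest growth and whose product has an inverse not much larger than $A^{-1}$. The limiting forward error also needs $A$ to be numerically nonsingular in the residual precision.

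**Key words.** GMRES, modified Gram–Schmidt, iterative refinement, mixed precision, backward error, loss of orthogonality

**AMS subject classifications.** 65G50, 65F10, 65F05, 65F08

## 1. Introduction

A low precision LU factorization is cheap, and iterative refinement can turn it into an accurate solver for $Ax=b$. Carson and Higham [5], [6] extended this approach to ill-conditioned matrices by computing the corrections with GMRES, preconditioned by the LU factors. Amestoy et al. [1] gave the inner solver two precisions of its own. The result is Algorithm 1.1, in which each precision is named by its unit roundoff.

> **Algorithm 1.1** (GMRES-IR5)
>
> 1. Factorize $A\approx\widehat L\widehat U$ in precision $u_f$ and choose $x_0$.
> 2. For $i=0,1,\dots$
>    - form $r_i=b-Ax_i$ in precision $u_r$;
>    - apply MGS-GMRES in precision $u_g$ to $\widehat U^{-1}\widehat L^{-1}Ad_i=\widehat U^{-1}\widehat L^{-1}r_i$, using precision $u_p$ for the products with $A$ and the substitutions with $\widehat L$ and $\widehat U$;
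>    - form $x_{i+1}=x_i+d_i$ in precision $u$.

The main result of that paper [1, Thm. 3.2] identifies

$$
\begin{aligned}
\phi_1&=(u_g+u_p\kappa(A))(1+\kappa(A)^2u_f^2),\\
\phi_2&=(u_g+u_p\kappa(A))(1+\kappa(A)u_f)\,\kappa(A)
\end{aligned}\tag{1.1}
$$

as the contraction factors, up to constants, of the forward and backward errors. The difficulty lies in [1, Thm. 3.1], which states that GMRES with modified Gram–Schmidt orthogonalization (MGS-GMRES) solves a system $Bx=d$ in a backward stable way even when products with $B$ are inexact. That theorem is proved by listing changes to the analysis of Paige, Rozložník, and Strakoš [11].

The analysis in [11] has three substantial ingredients. The first is the equivalence of MGS with Householder QR factorization of an augmented matrix [3]. The second relates the conditioning of the computed basis $V_{k+1}$ to that of a scaled matrix $[\varphi d,\,BV_k]$. The third is a result from scaled total least squares [11, Thm. 2.4], which converts a small singular value of this matrix into a small residual for a suitable $\varphi$. Buttari, Higham, Mary, and Vieublé [4] and Carson and Ma [7] have made this argument modular and extended it to other variants of GMRES. Their analyses also pass through the singular values of the scaled matrix.

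Our proof uses none of these ingredients. Write the Gram matrix of the computed basis as $I+T+T^T$, with $T$ upper triangular. A telescoping sum shows that $T$ nearly annihilates the columns of the small least squares problem solved by GMRES. Hence $T$ is small on the range of the Hessenberg matrix, which is a hyperplane. When $T$ first ceases to be small, it must therefore be large in the direction normal to this hyperplane, which is the direction of the least squares residual $t$. But $t$ is a combination of the same columns, so $Tt$ is tiny. Thus $t$ is tiny.

Several parts of this argument are known. The telescoping sum is due to Björck [2]. Gratton, Simon, Titley-Peloquin, and Toint [8], whose work is the closest to ours in technique, apply it to GMRES with inexact inner products and then invoke a scaled total least squares bound. The principle that orthogonality is lost only when the residual is small comes from [9], [12]. Stopping just before the basis deteriorates is the strategy of [11], and our refinement recurrences follow [6]. What appears to be new is the splitting into hyperplane and residual, which lets the textbook bounds do all the remaining work.

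Section 2 collects those bounds. Section 3 proves the stability of MGS-GMRES for numerically nonsingular $B$ (Theorem 3.1), and then the convergence of GMRES-IR5 (Theorem 3.4). The latter requires $u_r\le u\le u_g$ and the bounds (3.12) on the LU factors, which are used implicitly in [1], and its forward error limit requires $u_r\operatorname{cond}(A)$ to be small. Section 4 concludes.

## 2. Preliminaries on rounding errors and MGS-GMRES

We work in the standard model of floating-point arithmetic, without underflow or overflow [10, sec. 2.2]. We write $\gamma_m=mu/(1-mu)$, and a superscript selects the precision, as in $\gamma_m^r$. The symbol $O(\alpha)$ denotes a quantity of norm at most a constant times $\alpha$. It is not asymptotic, and no higher order terms are discarded. Until the end of section 3.1 these constants are absolute and $\|\cdot\|$ is the 2-norm.

We use only the following four results from [10]. Each holds in any precision $u$ whose product with the dimension is below a suitable absolute constant.

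- **(F1)** For $a,a'\in\mathbb R^m$, $|\mathrm{fl}(a^Ta')-a^Ta'|\le\gamma_m|a|^T|a'|$ [10, sec. 3.1]. This applies row by row to matrix–vector products. It also shows that for $0\ne w\in\mathbb R^m$, the computed $h=\mathrm{fl}(\|w\|)$ and $v=\mathrm{fl}(w/h)$ satisfy $\|v\|=1+O(mu)$ and $hv=w+O(u\|w\|)$.
- **(F2)** Substitution applied to a nonsingular triangular system $Ry=f$ of order $m$ gives $(R+\Delta R)\widehat y=f$ with $|\Delta R|\le\gamma_m|R|$ [10, Thm. 8.5].
- **(F3)** The triangular factor $\widehat R$ of an $m\times m$ matrix $X$ computed by Givens rotations satisfies $X+\Delta X=Q\widehat R$, where $Q$ is exactly orthogonal and the columns obey $\|\Delta x_j\|=O(mu\|x_j\|)$ [10, Thm. 19.10].
- **(F4)** The computed LU factors of an $m\times m$ matrix $X$ satisfy $|\widehat L\widehat U-X|\le\gamma_m|\widehat L||\widehat U|$ [10, Thm. 9.3].

Algorithm 2.1 fixes our notation for MGS-GMRES with zero initial guess.

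> **Algorithm 2.1** ($k$ steps of MGS-GMRES for $Bx=d$)
>
> 1. For $j=0,\dots,k$
>    - set $z_0=d$ if $j=0$ and $z_j=\mathrm{fl}(Bv_j)$ otherwise, and set $w=z_j$;
>    - for $i=1,\dots,j$, set $h_{ij}=v_i^Tw$ and $w\leftarrow w-h_{ij}v_i$;
>    - set $h_{j+1,j}=\|w\|$ and $v_{j+1}=w/h_{j+1,j}$.
> 2. Let $h_j=(h_{1j},\dots,h_{j+1,j},0,\dots,0)^T\in\mathbb R^{k+1}$ and $H=[h_1,\dots,h_k]$. Minimize $\|h_0-Hy\|$ by Givens rotations and back substitution.
> 3. Return $x_k=V_ky$, where $V_j=[v_1,\dots,v_j]$.

From now on $z_j$, $h_j$, and $v_j$ are the computed vectors, and $\widehat y$ and $\widehat x_k$ are the computed results of lines 2 and 3. If $w=0$ at the normalization (a breakdown), we set $v_{j+1}=0$, and step $j$ is the last one.

Let $T_j$ be the unique upper triangular matrix such that $V_j^TV_j=I+T_j+T_j^T$. Its entries are $v_i^Tv_l$ for $i<l$ and $(\|v_i\|^2-1)/2$ on the diagonal, and

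$$
\|V_jy\|^2=\|y\|^2+2y^TT_jy.\tag{2.1}
$$

In particular, $\|T_j\|\ge1/2$ if the columns of $V_j$ are linearly dependent.

## 3. Error analysis

We treat MGS-GMRES in section 3.1, apply the result to one correction equation in section 3.2, and deduce the convergence of the refinement in section 3.3.

### 3.1. Backward stability of MGS-GMRES with inexact products

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Let $B\in\mathbb R^{n\times n}$ be nonsingular, let $d\ne0$, and let $0<\theta\le1$. Run MGS-GMRES on $Bx=d$ in precision $u_g$, with products satisfying*

$$
\|\mathrm{fl}(Bv)-Bv\|\le\epsilon_p\|B\|_F\|v\|.\tag{3.1}
$$

*There is a first step $k\ge1$ at which $\|T_{k+1}\|>\theta/4$, and $k\le n$. Put*

$$
\omega=k^{1/2}nu_g,\qquad \xi=(1+\theta)k^{1/2}\epsilon_p+c\,\omega/\theta .
$$

*If $\sigma_{\min}(B)\ge\xi\|B\|_F$, then $\widehat x_k$ is well defined and*

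$$
(B+\Delta B)\widehat x_k=d+\Delta d,\qquad
\|\Delta B\|_F\le\xi\|B\|_F,\qquad
\|\Delta d\|\le(c\,\omega/\theta)\|d\|.\tag{3.2}
$$

All that we need to know about MGS is the following form of Björck's relations [2].

**Lemma 3.2.** *Suppose that $k\le n$ steps are performed and that $knu_g$ is below a suitable absolute constant. Then, for $0\le j\le k$,*

$$
h_j=O(k^{1/2}\|z_j\|),\qquad
V_{k+1}h_j=z_j+O(ku_g\|z_j\|),\qquad
T_{k+1}h_j=O(k^{1/2}nu_g\|z_j\|).
$$

*Proof.* Fix $j$. Let $w_0=z_j,w_1,\dots,w_j$ be the successive computed values of $w$, and put $w_{j+1}=0$. Then

$$
w_i=w_{i-1}-h_{ij}v_i+O(u_g\|w_{i-1}\|),\qquad 1\le i\le j+1.\tag{3.3}
$$

For $i\le j$, (F1) shows that $w_i$ differs by $O(nu_g\|w_{i-1}\|)$ from the orthogonal projection of $w_{i-1}$ onto $v_i^\perp$. Since $(1+O(nu_g))^k=O(1)$, it follows that

$$
w_i=O(\|z_j\|),\qquad h_{ij}=O(\|z_j\|),\qquad v_i^Tw_i=O(nu_g\|z_j\|)
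$$

for $1\le i\le j+1$. This gives the first assertion. Summing (3.3) gives

$$
w_i=\sum_{l=i+1}^{j+1}h_{lj}v_l+O(ku_g\|z_j\|),\qquad 0\le i\le j+1,
$$

and the case $i=0$ is the second assertion. Finally, for $1\le i\le j+1$,

$$
(T_{k+1}h_j)_i=\tfrac12(\|v_i\|^2-1)h_{ij}+v_i^T\sum_{l=i+1}^{j+1}h_{lj}v_l
=v_i^Tw_i+O(nu_g\|z_j\|)=O(nu_g\|z_j\|).
$$

This includes the case of a breakdown, where $v_{j+1}=0$ and $h_{j+1,j}=0$. The other entries of $T_{k+1}h_j$ are zero. ∎

*Proof of Theorem 3.1.* The columns of $V_{j+1}$ are dependent if step $j$ breaks down or if $j=n$. By (2.1), the index $k$ exists and $k\le n$.

Since $\|B\|_F\ge n^{1/2}\sigma_{\min}(B)$, the hypothesis gives $\xi\le n^{-1/2}$. Hence

$$
k^{1/2}\epsilon_p\le1,\qquad \omega\le knu_g\le\theta/c .
$$

We take $c$ sufficiently large. Then Lemma 3.2 applies, and the implied constants below depend on neither $c$ nor $\theta$. Write $V=V_{k+1}$ and $T=T_{k+1}$.

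*Step 1: the basis is well conditioned.* We have $\|T_k\|\le\theta/4$, by the choice of $k$ if $k>1$ and because $T_1=O(nu_g)$ if $k=1$. Thus (2.1) gives

$$
(1-\theta/3)\|y\|\le\|V_ky\|\le2\|y\|.\tag{3.4}
$$

Appending $v_{k+1}$ adds a column of norm $O(1)$ to each of $V_k$ and $T_k$, so $\|V\|=O(1)$ and $\|T\|=O(1)$. By (3.1) and (3.4), the matrix $Z=[z_1,\dots,z_k]$ satisfies

$$
\|Z-BV_k\|_F\le(k^{1/2}\epsilon_p+O(\omega))\|B\|_F,\qquad \|Z\|_F=O(\|B\|_F).
$$

*Step 2: $T$ is small on the range of the Hessenberg matrix.* To allow for the errors of the least squares solver, consider any $g=g_0$ and $G=[g_1,\dots,g_k]$ with

$$
g_j=h_j+O(ku_g\|h_j\|),\qquad 0\le j\le k.\tag{3.5}
$$

Lemma 3.2 gives $g_j-h_j=O(\omega\|z_j\|)$, and hence $Vg_j-z_j$ and $Tg_j$ are both $O(\omega\|z_j\|)$. Therefore

$$
\|Vg-d\|=O(\omega\|d\|),\qquad \|VG-BV_k\|_F\le(k^{1/2}\epsilon_p+O(\omega))\|B\|_F,\tag{3.6}
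$$

$$
\|Tg\|=O(\omega\|d\|),\qquad \|TG\|_F=O(\omega\|B\|_F).\tag{3.7}
$$

Using (3.4), (3.6), and $(1-\theta/3)(1+\theta)\ge1$, we obtain for every $y$

$$
\|V\|\,\|Gy\|\ge\bigl((1-\theta/3)\xi-k^{1/2}\epsilon_p-O(\omega)\bigr)\|B\|_F\|y\|
\ge\frac{c\,\omega}{2\theta}\|B\|_F\|y\|.
$$

So $G$ has rank $k$, and (3.7) yields

$$
\|TGy\|\le O(\theta/c)\|Gy\|\le(\theta/8)\|Gy\|.\tag{3.8}
$$

*Step 3: the residual is normal to this range.* Apply (F3) to the square matrix $[H,h_0]$. There is an orthogonal $Q$ such that the computed triangular matrix $R$ and rotated right-hand side $\binom f\rho$ give a pair $Q\binom f\rho$, $Q\binom R0$ satisfying (3.5). By Step 2, $R$ is nonsingular, so $\widehat y$ and $\widehat x_k$ are well defined. By (F2), $(R+\Delta R)\widehat y=f$ with $|\Delta R|\le\gamma_k^g|R|$. We now fix

$$
g=Q\begin{pmatrix}f\\ \rho\end{pmatrix},\qquad
G=Q\begin{pmatrix}R+\Delta R\\0\end{pmatrix},\qquad
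t=g-G\widehat y=Q\begin{pmatrix}0\\ \rho\end{pmatrix}.
$$

This pair $g,G$ also satisfies (3.5), and $t$ is orthogonal to the range of $G$.

*Step 4: the residual is small.* Suppose that $\|Tt\|<(\theta/8)\|t\|$. Then $t\ne0$, so every $p\in\mathbb R^{k+1}$ is an orthogonal sum $p_1+p_2$ with $p_1\in\operatorname{range}(G)$ and $p_2\in\operatorname{span}(t)$. By (3.8),

$$
\|Tp\|\le(\theta/8)(\|p_1\|+\|p_2\|)\le(\theta/4)\|p\|,
$$

which contradicts the choice of $k$. Hence, by (3.7),

$$
\|t\|\le\frac8\theta\,\|Tg-TG\widehat y\|=O(\omega/\theta)\bigl(\|d\|+\|B\|_F\|\widehat y\|\bigr).\tag{3.9}
$$

*Step 5: the backward error.* By (F1), $\widehat x_k=V_k\widehat y+O(\omega\|\widehat y\|)$. With (3.4) and $\omega\le\theta/c$, this gives

$$
\|\widehat x_k\|\ge(1-\theta/2)\|\widehat y\|\ge\|\widehat y\|/(1+\theta).\tag{3.10}
$$

The true residual is

$$
r=d-B\widehat x_k=(d-Vg)+Vt+(VG-BV_k)\widehat y+B(V_k\widehat y-\widehat x_k),
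$$

so (3.6), (3.9), and (3.10) imply

$$
\|r\|\le\xi\|B\|_F\|\widehat x_k\|+(c\,\omega/\theta)\|d\|.\tag{3.11}
$$

Following Rigal and Gaches [13], split $r=r'+r''$ into two multiples of $r$ whose norms are bounded by the respective terms in (3.11). Then (3.2) holds with $\Delta d=-r''$ and $\Delta B=r'\widehat x_k^T/\|\widehat x_k\|^2$, or $\Delta B=0$ if $\widehat x_k=0$. ∎

For any fixed $\theta$, this is [1, Thm. 3.1] with $knu_g$ improved to $k^{1/2}nu_g$. That theorem is written with approximate inequalities and displays no factor $1+\theta$. The following example, which is not needed later, shows that in the standard model those inequalities must absorb such a factor.

*Example.* Fix $0<s<1$, let $u_g\to0$, and put $\alpha=u_g/s^2$ and $\tau=u_g(1-s^2)^{1/2}/s$. Take

$$
d=v_1=(1,0)^T,\qquad v_2=(s,(1-s^2)^{1/2})^T,
$$

and define $B$ by $Bv_1=(1,\tau+\alpha)^T$ and $Bv_2=(1,\tau-\alpha)^T$. Let both products be returned as $z=(1,\tau)^T$, so that $\epsilon_p\|B\|_F=\alpha$. Let $v_1^Tz$ be computed as $1-u_g$, and let all other operations be exact. The second basis vector is then $v_2$.

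Evaluating $B$ on the orthogonal vectors $v_1\pm v_2$ shows that $\|B\|_F\le2$ and $\sigma_{\min}(B)/\alpha\to(2/(1-s))^{1/2}$. Thus, for small $u_g$,

$$
\sigma_{\min}(B)\ge2^{1/2}\epsilon_p\|B\|_F+u_g/(2s).
$$

At step 2 the columns of $H$ are equal, so back substitution divides by zero. At step 1 we have $\|\widehat x_1\|\to1$, and the second entry of the residual gives $\|d-B\widehat x_1\|\ge(\epsilon_p\|B\|_F+\tau)\|\widehat x_1\|$. As $1/s$ is arbitrary, no absolute constant $c$ makes the theorem true with $k^{1/2}\epsilon_p+cknu_g$ in place of $\xi$ and $cknu_g$ in place of $c\omega/\theta$, whichever step is chosen.

### 3.2. Error analysis of the correction equation

From here on $\|\cdot\|$ is the $\infty$-norm and $\kappa=\kappa(A)=\|A\|\|A^{-1}\|$. We absorb any pivoting permutations into $A$ and assume $nu_f\le1/2$, so that (F4) applies with $\gamma_n^f\le2nu_f$. We suppose that $M=\widehat L\widehat U$ is nonsingular and choose $\lambda\ge1$ such that

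$$
\bigl\||\widehat L||\widehat U|\bigr\|\le\lambda\|A\|,\qquad \|M^{-1}\|\le\lambda\|A^{-1}\|.\tag{3.12}
$$

Implied constants may now be polynomials in $n$ and $\lambda$.

Our results hold for every $\lambda$, and the setting of [1] is that of modest $\lambda$. The first inequality in (3.12) is the assumption of modest growth. The second holds with constant $2$ whenever $\|A^{-1}\|\|M-A\|\le1/2$. Outside that range, [1] uses it when replacing $M^{-1}$ by $A^{-1}$ in [1, (3.13)] and when bounding $\kappa(\widehat U)$ before [1, (3.14)]. Some condition of this kind is unavoidable: the matrix $\left(\begin{smallmatrix}1&1\\1&1+u_f/2\end{smallmatrix}\right)$ becomes singular when rounded to precision $u_f$, however small $\phi_1$ and $\phi_2$ are.

Each call of MGS-GMRES is stopped at the step given by Theorem 3.1 with $\theta=1$. Any other step satisfying (3.2) would serve equally well. A zero residual gives a zero correction.

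**Lemma 3.3.** *Under these assumptions there is a $C$, polynomial in $n$ and $\lambda$, such that if $C\phi_1\le1$, then the correction $\widehat d$ computed from any vector $r$ satisfies*

$$
\|d-\widehat d\|\le C\phi_1\|d\|,\qquad \|r-A\widehat d\|\le C\phi_2\|r\|,\qquad\text{where } d=A^{-1}r.\tag{3.13}
$$

*Proof.* Assume $r\ne0$. Put $\widetilde A=M^{-1}A$ and $\eta=u_g+u_p\kappa\le\phi_1$. By taking $C$ large we can make each $O(\phi_1)$ quantity below as small as required.

We first bound $\widetilde A$. By (F4), allowing for the rounding of $A$ to precision $u_f$, we have $\|M-A\|=O(u_f\|A\|)$. The exact identities

$$
A=M\widetilde A,\qquad \widetilde A=I-M^{-1}(M-A),\qquad \widetilde A^{-1}=I+A^{-1}(M-A)
$$

give

$$
\|\widetilde A\|\ge1/\lambda,\qquad
\|\widetilde A\|+\|\widetilde A^{-1}\|=O(1+\kappa u_f),\qquad
\eta\,\kappa(\widetilde A)=O(\phi_1).\tag{3.14}
$$

Next, suppose that the two substitutions are applied in precision $u_p$ to a vector $p=Av+O(u_p\|A\|\|v\|)$. By (F2) and (3.12), their result $z$ satisfies $(M+\Delta M)z=p$ with $\Delta M=O(u_p\|A\|)$. This includes any rounding of the factors to precision $u_p$. Hence

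$$
z-\widetilde Av=M^{-1}(p-Av-\Delta Mz)=O\bigl(u_p\kappa(\|v\|+\|z\|)\bigr).
$$

Since $u_p\kappa\le\phi_1$ is small and $\|\widetilde A\|\ge1/\lambda$, we get $z=O(\|\widetilde A\|\|v\|)$, and then

$$
z=\widetilde Av+O(\eta\|\widetilde A\|\|v\|).\tag{3.15}
$$

This remains true when $z$ is rounded to precision $u_g$. Taking $p=\mathrm{fl}(Av)$ proves (3.1) for $B=\widetilde A$ with $\epsilon_p=O(\eta)$. Taking for $p$ the vector $r=Ad$ rounded to precision $u_p$ shows that the computed right-hand side is $\widehat s=\widetilde Ad+O(\eta\|\widetilde A\|\|d\|)$, which is nonzero by (3.14).

Finally, apply Theorem 3.1 to $\widetilde A$ and $\widehat s$. Here $\xi=O(\eta)$, so the hypothesis follows from (3.14), and we obtain

$$
\|\widetilde A(d-\widehat d)\|\le\|\widetilde Ad-\widehat s\|+\|\widehat s-\widetilde A\widehat d\|
=O\bigl(\eta\|\widetilde A\|(\|d\|+\|\widehat d\|)\bigr).\tag{3.16}
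$$

Multiplying by $\|\widetilde A^{-1}\|$ gives $\|d-\widehat d\|=O(\phi_1)(\|d\|+\|\widehat d\|)$. Thus $\|\widehat d\|\le2\|d\|$, and the first bound in (3.13) follows. For the second, use $r-A\widehat d=M\widetilde A(d-\widehat d)$ and $\|d\|\le\|A^{-1}\|\|r\|$ with (3.16) to get

$$
\|r-A\widehat d\|=O(\eta\|\widetilde A\|\kappa\|r\|)=O(\phi_2\|r\|).\qquad∎
$$

### 3.3. Convergence of the forward and backward errors

Let $b\ne0$ and $u_r\le u\le u_g$, with $A$, $b$, and the computed iterates $\widehat x_i$ stored in precision $u$. Let $q\le n+1$ be the largest number of nonzeros in a row of $[A\ b]$. Define

$$
e_i=x-\widehat x_i,\qquad r_i=b-A\widehat x_i,\qquad
N_i=\|b\|+\|A\|\|\widehat x_i\|,\qquad \beta_i=\|r_i\|/N_i,
$$

so that $\beta_i$ is the normwise backward error. As usual, $\operatorname{cond}(A)=\||A^{-1}||A|\|$ and $\operatorname{cond}(A,x)=\||A^{-1}||A||x|\|/\|x\|$.

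Put $K=\max(2C,16(n+1))$ and suppose that $K\phi_1\le1/4$. Then Lemma 3.3 applies and $u\le\phi_1\le1/128$. The computed residual and update satisfy

$$
\begin{aligned}
\widehat r_i&=r_i+\Delta r_i, & |\Delta r_i|&\le\gamma_q^r(|b|+|A||\widehat x_i|),\\
\widehat x_{i+1}&=\widehat x_i+\widehat d_i+\Delta x_i, & |\Delta x_i|&\le u|\widehat x_i+\widehat d_i|\le2u|\widehat x_{i+1}|.
\end{aligned}
$$

Consider first the forward error. Since $A^{-1}\widehat r_i=e_i+A^{-1}\Delta r_i$, Lemma 3.3 gives

$$
\|e_i-\widehat d_i\|\le C\phi_1\|e_i\|+(1+C\phi_1)\|A^{-1}\Delta r_i\|.
$$

Also $\|e_{i+1}\|\le(1+u)\|e_i-\widehat d_i\|+u\|x\|$ and $|b|\le|A||x|$. Therefore

$$
\|e_{i+1}\|\le K\phi_1\|e_i\|+2\gamma_q^r\bigl\||A^{-1}||A|(|x|+|\widehat x_i|)\bigr\|+u\|x\|.\tag{3.17}
$$

Substituting $|\widehat x_i|\le|x|+|e_i|$ gives

$$
\|e_{i+1}\|\le\bigl(K\phi_1+2\gamma_q^r\operatorname{cond}(A)\bigr)\|e_i\|+\bigl(4\gamma_q^r\operatorname{cond}(A,x)+u\bigr)\|x\|.\tag{3.18}
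$$

If $\gamma_q^r\operatorname{cond}(A)\le1/32$, the first coefficient is below $1/2$, and so

$$
\limsup_{i\to\infty}\frac{\|e_i\|}{\|x\|}\le8\gamma_q^r\operatorname{cond}(A,x)+2u.\tag{3.19}
$$

For the backward error, suppose that $K\phi_2\le1/4$. Both previous conditions then hold, because $\phi_1\le\phi_2$ and

$$
\gamma_q^r\operatorname{cond}(A)\le2qu_g\kappa\le2(n+1)\phi_2\le1/32 .
$$

Applying Lemma 3.3 to the identity $r_{i+1}=(\widehat r_i-A\widehat d_i)-\Delta r_i-A\Delta x_i$ gives

$$
\|r_{i+1}\|\le K\phi_2\|r_i\|+2\gamma_q^rN_i+2uN_{i+1}.\tag{3.20}
$$

Since $\operatorname{cond}(A,x)\le\operatorname{cond}(A)$, (3.19) shows that $\|e_i\|\le\|x\|/2$ for some $i$, and (3.18) shows that this inequality then persists. From that point on $N_i\le3N_{i+1}$. Dividing (3.20) by $N_{i+1}$ yields

$$
\beta_{i+1}\le3K\phi_2\,\beta_i+6\gamma_q^r+2u,\qquad
\limsup_{i\to\infty}\beta_i\le24\gamma_q^r+8u.\tag{3.21}
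$$

We have proved the following theorem.

**Theorem 3.4.** *Apply Algorithm 1.1 to a nonsingular system $Ax=b$, $b\ne0$, from any starting vector, with $u_r\le u\le u_g$ and $nu_f\le1/2$. Assume (3.12), and stop each call of MGS-GMRES as in section 3.2. There is a $K$, bounded by a polynomial in $n$ and $\lambda$, such that the following statements hold with $\phi_1$ and $\phi_2$ as in (1.1).*

1. *If $K\phi_1\le1/4$, then at every iteration the error contracts by the factor $K\phi_1$, up to the rounding terms in (3.17). If also $\gamma_q^r\operatorname{cond}(A)\le1/32$, the limiting forward error is at most $8\gamma_q^r\operatorname{cond}(A,x)+2u$.*
2. *If $K\phi_2\le1/4$, then at every iteration the residual contracts by the factor $K\phi_2$, up to the rounding terms in (3.20). The forward error eventually falls to $1/2$ or less, and from then on the backward error obeys (3.21). Its limiting value is at most $24\gamma_q^r+8u$.*

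These are the conclusions of [1, Thm. 3.2]: contraction factors of order $\phi_1$ and $\phi_2$, and limiting errors of order $qu_r\operatorname{cond}(A,x)+u$ and $qu_r+u$. The ordering $u_r\le u$ belongs to the framework of [6] on which that theorem rests. The condition on $\gamma_q^r\operatorname{cond}(A)$ serves only to replace $\widehat x_i$ by $x$ in (3.17). Up to a factor of order $q$, it follows from the standing assumption $\kappa(A)u<1$ of [1].

## 4. Conclusions

For a numerically nonsingular matrix, the backward stability of MGS-GMRES follows from Björck's telescoping sum and one orthogonal decomposition of $\mathbb R^{k+1}$. The same argument covers inexact products, breakdown, and the errors of the least squares solver. It needs neither the Householder interpretation of MGS nor scaled total least squares, and it saves a factor $k^{1/2}$ in the rounding error term. Under the hypotheses of Theorem 3.4, the convergence conditions of GMRES-IR5 then follow from exact perturbation identities and two scalar recurrences.
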